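# Which Traffic Statistics Can Be Sketched Without Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unbiased sketches are valued because their errors cancel when estimates are added, but they have been designed one task at a time. This paper studies when they exist. Consider windows of $W$ packets and a fixed continuous, polynomially bounded function $G$ of the normalized number of flows and numbers of flows of finitely many sizes. Allow a random oracle, and require an $s$-bit sketch to return estimates of magnitude at most $2^s$. We prove that $G$ has unbiased $o(W)$-bit sketches on all key universes of size $O(W)$ if and only if $G$ extends holomorphically to one explicit complex domain, the interior of the Carathéodory body. The criterion is the same for fixed and sliding windows. If $G$ extends slightly further, a constant number of words gives an unbiased sliding-window estimate of bounded variance on every stream. When random seeds are charged to memory and variance is unrestricted, we determine the memory needed for every symmetric statistic on at least $2W$ keys, up to a constant factor. We also give lower bounds on bias, including a nearly tight one for the largest flow at polynomial variance.

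**Index Terms**—Network Measurement, Sketches, Sliding Windows, Unbiased Estimation, Memory Lower Bounds.

# 1 Introduction

## 1.1 Background and Motivation

Measurement systems add estimates over flows, switches and time periods. Independent errors of mean zero largely cancel in such sums, while biases accumulate. For this reason Wu et al. [1] proposed the Unbiased Cleaning sketch. It clears counters at staggered times and estimates flow sizes in a sliding window without bias, provided that traffic is evenly spread near the edge of the window. They apply it to subset sums, distributed sums and heavy hitters.

Flow sizes and their sums are linear in the traffic. Many other quantities are not: the mean flow size, the fraction of single-packet flows, the overflow of a flow table, or the size of the largest flow. Substituting unbiased estimates into a nonlinear formula generally brings the bias back. This raises a basic question: *which statistics have a small unbiased sketch at all?*

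For a fixed number of independent samples, Halmos [2] showed that the answer is the polynomials. A sketch sees every packet, so his argument does not apply. Approximation lower bounds do not settle the question either. Let $F_0$ be the number of flows in a window of $W$ packets. The statistics
$$\frac{W}{3W-F_0}\qquad\text{and}\qquad\frac{W}{1.5W-F_0}$$
are both smooth, bounded and easy to approximate. In the model of our main theorem, the first has an unbiased sketch of logarithmic size, and the second needs linear memory.

## 1.2 Proposed Solution

Let $f_i$ be the size of flow $i\in[n]$ in the window, and fix $K\ge1$. The *profile* of the window is $m=(m_1,\dots,m_K)$, where
$$m_k=\frac1W\sum_i (f_i-k)_+ .$$
It carries the same information as $F_0$ and the numbers of flows of sizes $1,\dots,K-1$. For example, $m_1=1-F_0/W$. Define
$$\Omega=\text{interior of }\operatorname{conv}\{(z,z^2,\dots,z^K): z\in\mathbb C,\ |z|=1\}.$$
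Its closure $\overline\Omega$ is the classical Carathéodory body. For $K=1$ it is the unit disc.

**Main Theorem.** *Let $G(m)$ be a continuous, polynomially bounded statistic of the profile. Consider $s$-bit sketches that have a random oracle and return estimates of magnitude at most $2^s$.*

1. *If $G$ has no holomorphic extension to $\Omega$, there are $c,C>0$ such that, for infinitely many $W$, every unbiased sketch on $n\ge CW$ keys has $s\ge cW$. This holds even for a fixed window.*
2. *If $G$ has such an extension, it has unbiased sliding-window sketches with $s=o(W)$ whenever $n=O(W)$. If the extension grows at most polynomially at the boundary, then $s=O(\log nW)$ suffices for every $n$.*
3. *If $G$ extends to a neighborhood of $\overline\Omega$, then for all $n,M$ and large $W$, it has an unbiased sliding-window sketch with $O(M\log nW)$ bits and variance $O(1/M)$.*

The upper bounds come from the **Analytic Cleaning sketch**, or AC sketch. It clears its state at a random phase, as in [1], and assumes nothing about the traffic. The lower bound runs an arbitrary sketch on a mixture of bursty streams with *complex* weights. A unitary evolution keeps the resulting average small, and this forces the analytic continuation of $G$.

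Three further results complete the picture.

- **Stored seeds.** Without an oracle and with $n\ge2W$, every nonconstant symmetric statistic has unbiased memory complexity $\Theta(\log\binom nd)$, if variance is unrestricted. Here $d$ is the least integer such that the statistic is a sum of functions of $d$ flow sizes (Theorem 4).
- **Small bias.** For Hölder-continuous $G$, smoothness of order $\alpha$ allows bias $O(M^{-\alpha/2})$ with $O(M)$ words. Conversely, this rate at polynomial variance forces every lower order of interior smoothness (Theorem 5).
- **The largest flow.** At polynomial variance, its estimate has bias $\Omega(W/(s\log W))$ when $n\ge2W$ and $\log W\le s\le cW/\log W$ (Theorem 6).

Section 2 reviews earlier work, Section 3 describes the sketch, Section 4 contains the proofs, and Section 5 gives examples.

# 2 Related Work

## 2.1 Preliminaries

**Windows:** A stream is a sequence of keys $e_1,e_2,\dots\in[n]$. At time $T\ge W$, the window consists of the last $W$ keys. The *bias* of a sketch for a statistic $\Phi(f)$ is the supremum of $|E\hat\Phi-\Phi(f)|$ over all streams and query times. A fixed-window sketch is queried only at $T=W$. All our lower bounds hold for fixed windows, and all our algorithms work for sliding windows.

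**Sketches:** An $s$-bit sketch keeps one of $2^s$ states between packets. Initialization, updates and queries may use the clock, fresh coins and exact real arithmetic. Running time is not restricted. A *seeded* sketch has nothing else. An *oracle* sketch may also consult a random object chosen independently of the stream, such as a fully random hash function.

A sketch is *tame* if $|\hat\Phi|\le2^s$ always. Some restriction of this kind is necessary for oracle sketches. Otherwise the oracle could guess a whole fixed window, one bit could check the guess, and the answer could be multiplied by $n^W$.

**Profiles:** Put $v_j=((1-k/j)_+)_{k\le K}$ and $\mathbf 1=(1,\dots,1)$. A flow of size $j$ contributes $jv_j/W$ to the profile, and $jv_j=Kv_K+(j-K)\mathbf 1$ for $j\ge K$. Hence all profiles lie in
$$P=\operatorname{conv}\{v_1,\dots,v_K,\mathbf 1\}\setminus\{\mathbf 1\},$$
a simplex with one vertex removed. We keep the normalization $1/W$ for sets of fewer than $W$ packets. Since $v_1=0$, this amounts to padding with single-packet flows.

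Throughout, $G:P\to\mathbb R$ is continuous, independent of $W$, and at most $W^{O(1)}$ in magnitude on the profiles of windows. Hidden constants may depend on $G$ and $K$.

**The Domain:** For $\lambda\in\mathbb C^K$ write $\lambda\cdot m=\sum_k\lambda_km_k$. The support function of $\overline\Omega$ is
$$h(\lambda)=\max_{|z|=1}\operatorname{Re}\sum_k\lambda_kz^k .$$
The point $v_j$ is the moment vector of a Fejér kernel, whose support is the whole circle. Thus $\operatorname{Re}\lambda\cdot v_j<h(\lambda)$ for $\lambda\ne0$, so $v_j\in\Omega$ and $P\subset\Omega$. Fix $0<\kappa<1$ with $v_1,\dots,v_K\in(1-\kappa)\overline\Omega$. Then $jv_j\in(j-\kappa)\overline\Omega$ for all $j\ge1$. By convexity,
$$\ell\text{ packets forming at least }b\text{ flows have their profile in }\tfrac{\ell-\kappa b}{W}\,\overline\Omega. \tag{1}$$

## 2.2 Sketch-based Algorithms

Unbiased sketches are known for particular tasks, including flow sizes [1], [3], frequency moments [4] and cardinalities [5]. The profile can be approximated in small space [6], [7]. Zero-one laws describe which sums $\sum_i g(f_i)$ can be approximated [8], [9], and tight sliding-window bounds are known for heavy hitters and moments [10]. These classifications concern error. We know of no earlier classification by bias.

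The AC sketch uses three existing ideas. Staggered cleaning is from [1]. Sampling a packet and counting the later packets of its flow is from [4]. Estimating the exponential of an additive statistic with a Lévy-distributed counter is from Pettie and Wang [11], the work closest to our upper bound. The new points are the domain $\Omega$ that these ideas reach together, and the proof that no sublinear tame sketch reaches further.

## 2.3 Lower-bound Methods

Analyticity also characterizes fast Bernoulli factories [12], where the resource is the number of samples. Exactness is known to be expensive for turnstile samplers [13]. Bounding a multilinear form by a product of contractions, as in Lemma 3, is familiar from quantum query complexity [14].

Section 4.6 adapts standard tools: pattern matrices [15], hypercontractivity for one-way protocols [16], Fourier growth of protocols [17], and the jackknife [18].

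**TABLE 1: Main Notations**

| Notation | Meaning |
|---|---|
| $W,\ n,\ T$ | window size, number of keys, current time |
| $m,\ P$ | profile and its real range |
| $\Omega,\ h$ | complex domain and its support function |
| $b$ | capacity of the table in a cell |
| $\varepsilon,\ \tau$ | slack parameter, and $\tau=1-\kappa b/W+\varepsilon$ |
| $\omega,\ \chi$ | $e^{2\pi\mathrm i/(W+4)}$ and $\cos(\pi/(W+4))$ |

# 3 The Analytic Cleaning sketch

The sketch averages independent cells, so we describe one cell. Its parameters are an integer $0\le b\le W/2$ and a number $4K/W\le\varepsilon\le1$. We assume that
$$G\text{ extends holomorphically to }\Omega\cup(\tau+\varepsilon)\Omega,\qquad |G|\le\Gamma\text{ on }(\tau+\varepsilon)\Omega. \tag{2}$$
The basic version has $b=0$.

## 3.1 Data Structure of Basic AC sketch

A cell stores an *anchor* key, a count $r\in\{0,\dots,K\}$, a counter $Y$ modulo $W+4$, and a packet count $\ell$. The oracle supplies a uniform phase $t_0$ modulo $W$. Independently of $t_0$, it supplies two more objects, constructed in Section 4.2.

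The first is a random $\lambda\in\mathbb C^K$ with a weight $c(\lambda)$ such that
$$E\big[c(\lambda)e^{\lambda\cdot m}\big]=G(m)\quad(m\in\tau\overline\Omega),\qquad |c(\lambda)|=Ae^{-\tau h(\lambda)} \tag{3}$$
for a number $A$. The second is a family of hash values $Z_1,\dots,Z_n$ on the unit circle, independent given $\lambda$, such that
$$E\big[Z_i^{\,j}\mid\lambda\big]=\exp\Big(\frac1W\Big[\sum_k\lambda_k(j-k)_+-j\,h(\lambda)\Big]\Big)\qquad(j\ge0). \tag{4}$$

## 3.2 Operations of Basic AC sketch

**Cleaning:** When $T\equiv t_0\pmod W$, erase the cell and make $e_T$ the anchor. This packet is not otherwise inserted.

**Insertion:** Every other packet is handled in two steps.

1. If $e_T$ is the anchor, set $r\leftarrow\min(r+1,K)$.
2. With fresh coins, draw an integer $J$ with $E\,\omega^J=\chi Z_{e_T}$. Add $J$ to $Y$ and add $1$ to $\ell$.

Such a $J$ exists because the polygon spanned by the powers of $\omega$ contains the disc of radius $\chi$.

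**Query:** Let $u\in\mathbb R^K$ have its first $r$ coordinates equal to $1/W$ and the others equal to $0$. With $x=0$, return
$$\hat G=G(0)+\operatorname{Re}\Big[c(\lambda)\,W\big(e^{\lambda\cdot u}-1\big)\,e^{\lambda\cdot x+\ell h(\lambda)/W}\,\chi^{-\ell}\omega^{Y}\Big]. \tag{5}$$

## 3.3 Extended Version

A table lets the cell handle singularities on the boundary of $\Omega$. It holds the first $b$ distinct keys inserted after the last cleaning, with counts capped at $K$. Packets of these keys update the table in place of step 2.

Let $t$ be the last cleaning time. The profile $x$ of the packets counted in the table is known exactly:
$$Wx_k=T-t-\ell-\sum_{\text{table entries}}\min(\text{count},k).$$
If the table is full, the query returns (5) with this $x$. If it has a free slot, the query returns $G(0)+W\,(G(x+u)-G(x))$. A table with $b=0$ counts as full.

# 4 Mathematical Analysis

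## 4.1 Proof Sketch

**Unbiasedness and Variance:** A Cauchy formula writes $G$ as a mixture of exponentials. One counter estimates each exponential, and the random cleaning time samples a telescoping sum over the window (Sections 4.2 and 4.3).

**Memory Lower Bound:** A small unbiased sketch yields polynomials that interpolate $G$ and are subexponential on a complex domain. As $W$ doubles, these polynomials converge to an extension of $G$ (Section 4.4).

**Stored Seeds and Robustness:** A rank argument treats seeded sketches (Section 4.5). A Fourier bound treats sketches with small nonzero bias (Section 4.6).

## 4.2 Proof of Unbiasedness

**Lemma 1.** *Under (2), a pair $(\lambda,c)$ satisfying (3) exists with $A=O(\Gamma\varepsilon^{1-2K})$.*

*Proof.* The gauge of $\Omega$ is convex and Lipschitz. Mollifying it gives a smooth convex function $\varphi$ within $\varepsilon/4$ of the gauge, with first derivatives $O(1)$ and second derivatives $O(1/\varepsilon)$. Let $D=\{\varphi<\tau+\varepsilon/2\}$ and $\nu=(\partial\varphi/\partial\xi_k)_k$. Then $\tau\overline\Omega\subset D$ and $\overline D\subset(\tau+\varepsilon)\Omega$.

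The Cauchy–Leray formula for smooth bounded convex domains [19, Ch. IV] states that, for $m\in D$,
$$G(m)=\int_{\partial D}\frac{G(\xi)\,d\beta(\xi)}{(\nu(\xi)\cdot(\xi-m))^K},\qquad d\beta=(2\pi\mathrm i)^{-K}\,\partial\varphi\wedge(\bar\partial\partial\varphi)^{K-1}.$$
The total variation of $\beta$ is $O(\varepsilon^{1-K})$. For $\xi\in\partial D$ and $m\in\tau\overline\Omega$, convexity gives
$$2\operatorname{Re}\nu\cdot(\xi-m)\ge\varphi(\xi)-\varphi(m)\ge\varepsilon/4.$$
Hence $\operatorname{Re}\nu\cdot\xi\ge\tau h(\nu)+\varepsilon/8$.

Substitute $a^{-K}=\int_0^\infty y^{K-1}e^{-ya}\,dy/(K-1)!$ and put $\lambda=y\nu(\xi)$. This gives a complex measure $\mu$ with $G(m)=\int e^{\lambda\cdot m}d\mu$ on $\tau\overline\Omega$ and
$$A:=\int e^{\tau h}\,d|\mu|\le\Gamma\cdot O(\varepsilon^{1-K})\cdot(8/\varepsilon)^K.$$
Draw $\lambda$ from $e^{\tau h}d|\mu|/A$ and set $c=Ae^{-\tau h}\,d\mu/d|\mu|$. If $A=0$, take $c=0$. □

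**Lemma 2.** *For every $\lambda$, a distribution satisfying (4) exists. Moreover, $\|\lambda\|_1\le2K\,h(\lambda)$.*

*Proof.* The function $w(\theta)=h(\lambda)-\operatorname{Re}\sum_k\lambda_ke^{-\mathrm ik\theta}$ is nonnegative. Its mean is $h(\lambda)$. For $j\ge1$, the mean of $e^{\mathrm ij\theta}w(\theta)$ is $-\lambda_j/2$, where $\lambda_j=0$ for $j>K$. This gives $|\lambda_j|\le2h(\lambda)$.

Define
$$\psi(j)=\int_{-\pi}^{\pi}\big(e^{\mathrm ij\theta}-1-\mathrm ij\sin\theta\big)\frac{w(\theta)}{1-\cos\theta}\,\frac{d\theta}{2\pi}.$$
By the Lévy–Khintchine theorem (see [11, Section 2]), $e^{\psi(j)/W}=Ee^{\mathrm ijX}$ for some real random variable $X$. We have $\psi(0)=0$, $\psi(1)=-h(\lambda)$, and
$$\psi(j+1)-2\psi(j)+\psi(j-1)=\lambda_j\qquad(j\ge1).$$
These equations force $\psi(j)=\sum_k\lambda_k(j-k)_+-jh(\lambda)$. Take $Z=e^{\mathrm iX}$. □

**Theorem 1.** *Under (2), the AC sketch is unbiased on every stream at every time $T\ge W$. The bracket in (5) has magnitude $O(\Gamma\varepsilon^{-2K})$.*

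*Proof.* When the table is full, (1) gives
$$\operatorname{Re}\lambda\cdot x+\ell h/W\le(1-\kappa b/W)h=(\tau-\varepsilon)h.$$
By Lemma 2 and $\varepsilon\ge4K/W$, we have $W|e^{\lambda\cdot u}-1|\le2Kh\,e^{\varepsilon h/2}$. Also $\chi^{-W}\le e^{\pi^2W/(W+4)^2}\le2$. So the bracket has magnitude at most $4KAh\,e^{-\varepsilon h/2}=O(A/\varepsilon)$.

Let $m^{(t)}$ be the profile of $e_t,\dots,e_T$, with $m^{(T+1)}=0$. Condition on the last cleaning time $t$. This fixes the table, $\ell$ and $u$. Adding one packet to a flow of size $j$ raises $m_k$ by $1/W$ exactly when $k\le j$. Hence $m^{(t)}=m^{(t+1)}+u$.

Let $f'$ count the packets that went through step 2. Their keys are not in the table, so $m^{(t+1)}=x+m(f')$. By (4),
$$E\big[\chi^{-\ell}\omega^Y\mid t,\lambda\big]=\prod_iE\big[Z_i^{f'_i}\mid\lambda\big]=e^{\lambda\cdot m(f')-\ell h(\lambda)/W}.$$
If the table is full, then $m^{(t)}$ and $m^{(t+1)}$ lie in $\tau\overline\Omega$ by (1), and (3) gives
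$$E[\hat G\mid t]=G(0)+W\big(G(m^{(t)})-G(m^{(t+1)})\big).$$
If the table is not full, then $f'=0$ and the same identity holds directly. Finally, $t$ is uniform on $\{T-W+1,\dots,T\}$. The average over $t$ telescopes to $G(m^{(T-W+1)})$. □

## 4.3 Variance and Memory

Polynomial growth at the boundary means $\sup_{(1-\varepsilon)\Omega}|G|\le\varepsilon^{-O(1)}$ as $\varepsilon\to0$.

**Theorem 2.** *Parts 2 and 3 of the Main Theorem hold.*

*Proof.* Apart from its table, a cell uses $O(\log nW)$ bits.

For part 3, take $b=0$ and a small constant $\varepsilon$. By Theorem 1 the estimates are $O(1)$, so the mean of $M$ cells has variance $O(1/M)$.

For part 2, take $b\ge12K/\kappa$ and $\varepsilon=\kappa b/(3W)$, so that $\tau+\varepsilon=1-\varepsilon$. Estimates returned when the table has a free slot are $W^{O(1)}$.

Under polynomial growth, take $b=\lceil12K/\kappa\rceil$. All estimates are then $W^{O(1)}$, which gives a tame sketch of $O(\log nW)$ bits.

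In general, let $n=CW$ and $b=\lceil\gamma W\rceil$ for a small constant $\gamma$. The estimates are again $W^{O(1)}$. The table has at most $(enK/b)^b$ states, so $s\le(\gamma\log_2(eCK/\gamma)+o(1))W$. Since $\gamma$ is arbitrary, $o(W)$ bits suffice. □

## 4.4 Memory Lower Bound

In this section $W$ runs through the powers of two. Call $G$ *cheap* if, for every constant $C$, it has tame unbiased fixed-window oracle sketches on $CW$ keys with $s=o(W)$. Part 1 of the Main Theorem is the contrapositive of the following statement.

**Theorem 3.** *Every cheap $G$ extends holomorphically to $\Omega$.*

Fix $L\ge K$ and regard $G$ as a function of $(m_1,\dots,m_L)$ that ignores the last $L-K$ coordinates. Define
$$\Theta=\Big\{m\in\mathbb C^L:\ 1+2\operatorname{Re}\sum_km_kz^k>0\text{ for all }|z|\le1\Big\}.$$
This set is open and convex, and $|m_k|\le1$ on it. It is invariant under $z\circ m=(zm_1,\dots,z^Lm_L)$ for $|z|\le1$.

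Put $m_0=1$, $m_k=0$ for $k>L$, and $\zeta_j=m_{j-1}-2m_j+m_{j+1}$ for $1\le j\le L+1$. Summation by parts gives
$$\sum_j\zeta_j(j-k)_+=m_k,\qquad\sum_j\zeta_j\min(j,k)=1-m_k\qquad(k\ge0). \tag{6}$$
Thus $W\zeta_j$ plays the role of a complex number of flows of size $j$. The vector $\zeta=(\zeta_2,\dots,\zeta_{L+1})$ is a linear coordinate system on $\mathbb C^L$.

**Complex Traffic:** Divide time into $q>L$ slots. A key is described by the set $X\subseteq[q]$ of slots in which it sends one packet. For $m\in\Theta$ and $0\le p\le1$, define a complex measure on such sets by
$$\rho=\delta_\emptyset+p\sum_{j=1}^{L+1}\zeta_j\sum_{t=1}^{q-L}\big(\delta_{\{t,\dots,t+j-1\}}-\delta_\emptyset\big).$$
Its total variation can exceed $1$ by an amount of order $pq$. The next lemma removes the factor $q$ from the first-order term.

**Lemma 3.** *For every $N$ and all functions $H_1,\dots,H_q:2^{[N]}\to\{0,1\}$,*
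$$\Big|\int\prod_{t=1}^qH_t(\{i:t\in X_i\})\,d\rho^{\otimes N}(X_1,\dots,X_N)\Big|\le(1+C_Lp+C_qp^2)^N,$$
*where $C_L$ depends only on $L$ and $C_q$ only on $q$.*

*Proof.* Let $\sigma$ be the probability measure on the circle with density $1+2\operatorname{Re}\sum_km_k\bar z^k$. Then $\int z^kd\sigma=m_k$ for $k\ge0$. On $\mathbb C\oplus L^2(\sigma)$, let $U$ be the unitary operator that fixes the first summand and multiplies the second by $z$. Put
$$a=(1,0),\qquad w=(\sqrt{1-p},\sqrt p),\qquad\Pi_0=ww^*,\qquad\Pi_1=I-\Pi_0,$$
and define the complex measure
$$\pi(X)=a^*\,U\Pi_{[q\in X]}\cdots U\Pi_{[1\in X]}\,a.$$
With $\pi$ in place of $\rho$, the integral equals
$$(a^{\otimes N})^*\,U^{\otimes N}\tilde H_q\cdots U^{\otimes N}\tilde H_1\,a^{\otimes N},\qquad \tilde H_t=\sum_{S\subseteq[N]}H_t(S)\bigotimes_i\Pi_{[i\in S]}.$$
Each $\tilde H_t$ is an orthogonal projection, so this number has magnitude at most $1$.

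We now compare $\pi$ with $\rho$. Let $Z\subseteq[q]$ be nonempty, with gaps $g_1,g_2,\dots$ between consecutive elements. Since $Ua=a$ and $w^*U^gw=1-p+pm_g$,
$$\pi\{X\cap Z=\emptyset\}=(1-p)\prod_l(1-p+pm_{g_l})=1-p\Big(1+\sum_l(1-m_{g_l})\Big)+O_q(p^2). \tag{7}$$
Define $\rho'$ like $\rho$, but let $t$ range over all integers and intersect each interval with $[q]$. Exactly $j+\sum_l\min(j,g_l)$ integer intervals of length $j$ meet $Z$. By (6), $\rho'\{X\cap Z=\emptyset\}$ is the right side of (7) without the error term.

Both $\pi$ and $\rho'$ have total mass $1$, so inclusion–exclusion gives $\|\pi-\rho'\|_1\le C_qp^2$. For each $j$, the measures $\rho'$ and $\rho$ differ in at most $2L$ values of $t$. Hence $\|\rho'-\rho\|_1\le C_Lp$.

Finally, expand $\rho^{\otimes N}=(\pi+(\rho-\pi))^{\otimes N}$. In a term with $k$ factors $\rho-\pi$, fix those $k$ coordinates and apply the bound for $\pi$ to the rest. The term has magnitude at most $\|\rho-\pi\|_1^k$. Summing proves the lemma. □

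**Interpolation:** We next turn sketches into polynomials.

**Lemma 4.** *Let $0<\eta\le1/4$, and let $\delta>0$ be small enough in terms of $L$ and $\eta$ only. If $G$ is cheap, there are polynomials $R_W$ of degree at most $\delta W$ such that:*

- *$|R_W|\le e^{o(W)}$ uniformly on $(1-2\eta)\Theta$;*
- *$R_W=G$ at the points $\zeta=\mathbf N/W$ with $\mathbf N\in\mathbb N^L$ and $|\mathbf N|\le\delta W/L$.*

*Proof.* For $\mathbf N=(N_2,\dots,N_{L+1})$, let $g(\mathbf N)$ be the statistic of a window with $N_j$ flows of size $j$ and otherwise single-packet flows. By (6), this is $G$ at $\zeta=\mathbf N/W$. Put $g(\mathbf N)=0$ if $\sum jN_j>W$. Tameness gives $|g|\le e^{o(W)}$.

Let $\alpha_1=\zeta_1-\eta$ and $\alpha_j=\zeta_j$ for $j\ge2$. Define the entire function
$$B(m)=\sum_{N_1,\mathbf N}g(\mathbf N)\prod_{j=1}^{L+1}e^{-W\alpha_j}\frac{(W\alpha_j)^{N_j}}{N_j!}=\sum_{\mathbf d}\Delta^{\mathbf d}g(0)\prod_{j=2}^{L+1}\frac{(W\zeta_j)^{d_j}}{d_j!}, \tag{8}$$
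where $\Delta^{\mathbf d}$ is the mixed forward difference. Let $B^*$ be the first sum restricted to $\sum_{j\ge1}jN_j\le W$.

*Step 1: $|B^*|\le e^{o(W)}$ on $(1-\eta)\Theta$.* Fix $q$ and a large constant $C$. Take a sketch on $(C+1)W$ keys, and reserve $W$ of them for padding. Given $X_1,\dots,X_N$ with $N\le CW$, send the keys slot by slot, in increasing order within each slot. Then pad to length $W$ with single-packet flows. If the slots hold more than $W$ packets, define the output to be $0$.

Fix all randomness of the sketch. After each slot, record its state and the packet count, or record that overflow has occurred. There are at most $(2^s(W+2))^q$ such records, and the record determines the output. The indicator of each record is a product $\prod_tH_t$ as in Lemma 3. So the integral of the output against $\rho^{\otimes N}$ has magnitude at most
$$2^s\,(2^s(W+2))^q\,e^{N(C_Lp+C_qp^2)}. \tag{9}$$
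The same bound holds for the expected output. By unbiasedness, the expected output is $g(\mathbf N)\,[\sum_{j\ge1}jN_j\le W]$, where $N_j$ counts the sets $X_i$ of size $j$. This last expression is defined for every $N$.

Build $\rho$ from the point $m/(1-\eta)$, with
$$\Lambda=CW/4,\qquad p=\frac{(1-\eta)W}{\Lambda(q-L)}.$$
Average the integral of the last expression over $N\sim\operatorname{Poisson}(\Lambda)$. By the multinomial theorem the result is exactly $B^*(m)$.

For large $C$ we have $\|\rho\|_1\le5/4$, and
$$\sum_{N>4\Lambda}e^{-\Lambda}\frac{(5\Lambda/4)^N}{N!}\le2^{-4\Lambda}e^{3\Lambda/2}\le1.$$
So the terms with $N>CW$ contribute at most $\max|g|$. For the other terms, (9) gives
$$\limsup_{W\to\infty}\frac1W\log\sup_{(1-\eta)\Theta}|B^*|\le\frac{4C_L}{q-L}+\frac{16C_q}{C}.$$
The left side depends on neither $C$ nor $q$. Let $C\to\infty$ and then $q\to\infty$.

*Step 2: truncation.* For $y>0$, the Chernoff argument gives
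$$|B-B^*|\le\max|g|\cdot\exp\Big(W\Big[-y+\sum_j\big(|\alpha_j|e^{jy}-\operatorname{Re}\alpha_j\big)\Big]\Big).$$
At $m=0$ the bracket is $-y+(1-\eta)(e^y-1)$, which is negative for small $y$. Hence there are $c>0$ and $0<r_1<1$, depending only on $L$ and $\eta$, such that $|B-B^*|\le e^{-cW}$ for $\|m\|_\infty\le r_1$ and large $W$.

Write $B(z\circ m)=\sum_dz^dB_d(m)$, and similarly for $B^*$. On $(1-\eta)\Theta$, Cauchy's estimates in $z$ give
$$|B_d^*|\le e^{o(W)},\qquad|B_d-B_d^*|\le e^{-cW}r_1^{-d}.$$
For small $\delta$, the polynomial $Q=\sum_{d\le\delta W}B_d$ is therefore $e^{o(W)}$ on $(1-\eta)\Theta$. It has degree at most $\delta W$, and it agrees with $B$ in all terms of total degree at most $\delta W/L$.

*Step 3: undoing the Poisson average.* Obtain $R_W$ from $Q$ by replacing each power $(W\zeta_j)^d$ with the falling factorial $W\zeta_j(W\zeta_j-1)\cdots(W\zeta_j-d+1)$. At $\zeta=\mathbf N/W$ with $|\mathbf N|\le\delta W/L$, equation (8) and Newton's formula give
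$$R_W=\sum_{\mathbf d\le\mathbf N}\Delta^{\mathbf d}g(0)\prod_j\binom{N_j}{d_j}=g(\mathbf N).$$
To bound $R_W$, expand $Q$ around the point of evaluation:
$$R_W(\zeta)=\sum_{|\mathbf d|\le\delta W}\frac{\partial^{\mathbf d}Q(\zeta)}{\mathbf d!}\prod_j\gamma_{d_j}(\zeta_j),\qquad\sum_d\gamma_d(x)\frac{y^d}{d!}=e^{-xy}\Big(1+\frac yW\Big)^{Wx}.$$
For $|x|\le4$ and $|y|\le W/2$, the generating function has magnitude at most $e^{4|y|^2/W}$. Cauchy's estimate on $|y|=\sqrt{dW}$ gives $|\gamma_d(x)|\le(e^4\sqrt\delta)^d$ for $d\le\delta W\le W/4$.

By convexity, every point of $(1-2\eta)\Theta$ is the center of a $\zeta$-polydisc of some fixed radius $r_2(L,\eta)$ inside $(1-\eta)\Theta$. The Taylor coefficients of $Q$ there are at most $e^{o(W)}r_2^{-|\mathbf d|}$. If $e^4\sqrt\delta\le r_2/2$, the sum is $e^{o(W)}$. □

**Continuation:** The polynomials for $W$ and $2W$ interpolate the same function, and this makes them converge.

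**Lemma 5.** *There is a simplex $\Sigma\subset P$ with nonempty interior, depending only on $K$, such that every cheap $G$ agrees on $\Sigma$ with a holomorphic function on $\Omega$.*

*Proof.* Choose $r>0$ so that the closed polydisc $\{|\zeta_j|\le8r\}$ lies in $(1-2\eta)\Theta$. Apply Lemma 4 with $\delta\le r/2$. Expand $D_W=R_{2W}-R_W$ in the Newton basis:
$$D_W=\sum_{|\mathbf d|\le2\delta W}c_{\mathbf d}\prod_j\prod_{0\le l<d_j}(\zeta_j-l/W).$$
The polynomial $D_W$ vanishes at $\mathbf N/W$ for $|\mathbf N|\le\delta W/L$. Hence $c_{\mathbf d}=0$ for $|\mathbf d|\le\delta W/L$.

Cauchy's formula for divided differences on the circles $|\zeta_j|=8r$ gives $|c_{\mathbf d}|\le e^{o(W)}(7r)^{-|\mathbf d|}$. On $\{|\zeta_j|\le r\}$, each factor $\zeta_j-l/W$ has magnitude at most $2r$. Thus on this polydisc
$$|D_W|\le e^{o(W)}(2/7)^{\delta W/L}.$$

For $m\in(1-2\eta)\Theta$, the function $z\mapsto D_W(z\circ m)$ is therefore $e^{o(W)}$ on the unit disc and exponentially small on a fixed smaller disc. By Hadamard's three-circles theorem, it is exponentially small at each fixed $z\in(0,1)$, uniformly in $m$. Every compact subset of $(1-2\eta)\Theta$ lies in $z\circ(1-2\eta)\Theta$ for some such $z$.

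So $R_W$ converges locally uniformly to a holomorphic function on $(1-2\eta)\Theta$. The limit equals $G$ at the dyadic points of the corner $\{\zeta\ge0,\ \sum_{j\ge2}\zeta_j\le\delta/L\}$, and hence on the whole corner. Let $\Sigma$ be this corner for $L=K$ and $\eta=1/4$.

A holomorphic function on a connected domain is determined by its values on a real open set. The limits for different $\eta$ therefore combine into one function on $\Theta$. Its derivatives in $m_{K+1},\dots,m_L$ vanish on a corner, so they vanish everywhere. By convexity it defines a holomorphic function on the projection of $\Theta$ to $\mathbb C^K$. These projections increase with $L$. The functions on them are consistent, because each equals $G$ on a scaled copy of $\Sigma$.

It remains to show that the projections cover $\Omega$. Let $m\in\Omega$. For large $L$, the vector with coordinates $m_k/(1-k/(L+1))$ still lies in $\Omega$. It is thus the moment vector of a probability measure that dominates a positive multiple of the uniform measure. The $L$th Fejér mean of that measure is a strictly positive trigonometric polynomial of degree at most $L$, whose first $K$ moments are $m$. Its moment vector lies in $\Theta$. □

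*Proof of Theorem 3.* We show that $G$ is real-analytic at each interior point $m^*$ of $P$. Fix $x^*$ in the interior of $\Sigma$. Choose a small $\epsilon=2^{-a}$ with $m^*-\epsilon x^*\in(1-\epsilon)P$.

Consider finite sums $m^0=\sum_j\beta_j\,jv_j$ with dyadic $\beta_j\ge0$ and $\sum_jj\beta_j=1-\epsilon$. They are dense in $(1-\epsilon)P$. So we may choose one with $m^*\in m^0+\epsilon\operatorname{int}\Sigma$.

The function $x\mapsto G(m^0+\epsilon x)$ is cheap. Indeed, given $\epsilon W$ packets, append $\beta_jW$ flows of each size $j$ on reserved keys and run the sketch for $G$. By Lemma 5 this function is real-analytic in the interior of $\Sigma$, so $G$ is real-analytic at $m^*$.

The interior of $P$ is connected. Hence the extension from Lemma 5 equals $G$ there, and by continuity on all of $P$. □

## 4.5 Analysis for Stored Seeds

Now let $\Phi(f)$ be any statistic of windows of size $W$ that is invariant under renaming keys. Its *order* is the least $d$ such that
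$$\Phi(f)=\sum_{S\subseteq[n],\,|S|=d}\phi_S(f_S)$$
on all windows, for some functions $\phi_S$. In this section estimates need only be integrable.

**Theorem 4.** *Let $n\ge2W$, and let $\Phi$ have order $d\ge1$. The least memory $s$ of an unbiased seeded sketch, for fixed or sliding windows, satisfies*
$$\log_2\binom nd-1\le s\le3\log_2\binom nd+1.$$

*Proof.* For a set $S$ of flows of size at least two, let $f^S$ keep these flows and split all others into single-packet flows. Define
$$\mu(f_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Phi(f^{S'}). \tag{10}$$
By symmetry this depends only on the sizes in $S$. Möbius inversion gives $\Phi(f)=\sum_S\mu(f_S)$. So the largest $|S|$ for which (10) can be nonzero, say $d'$, satisfies $d\le d'\le W/2$.

Extend $\Phi$ linearly to homogeneous polynomials of degree $W$ by $\Phi[z^f]=\Phi(f)$. Then (10) equals
$$\Phi\Big[y\prod_{i\in S}\big(z_i^{f_i}-z_iz_{i,2}\cdots z_{i,f_i}\big)\Big],$$
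where the variables $z_{i,l}$ and those of the monomial $y$ are distinct fresh keys. Each factor telescopes into monomial multiples of the differences $z_i-z_{i,l}$. Hence $\Phi[y'p]\ne0$ for some monomial $y'$ and some product $p$ of $d'$ differences on disjoint pairs of keys.

A function of $d$ flow sizes annihilates every multiple of $d+1$ such differences, since one pair avoids its keys. Thus $d'=d$.

The products of $d$ disjoint differences span the Specht module $V$ of shape $(n-d,d)$. It is an irreducible representation of the symmetric group, of dimension $\binom nd-\binom n{d-1}$ [20]. Since $d\le n/4$, this is at least $\frac12\binom nd$. The subspace
$$\{p\in V:\Phi[yp]=0\text{ for all monomials }y\text{ of degree }W-d\}$$
is invariant and proper, so it is zero. Therefore the matrix $\Phi(x+y)$, indexed by frequency vectors with $|x|=d$ and $|y|=W-d$, has rank at least $\frac12\binom nd$.

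Feed a seeded sketch $x$ and then $y$, each in sorted order, and let $\sigma$ be its state in between. Unbiasedness gives
$$\Phi(x+y)=\sum_\sigma\Pr(\sigma\mid x)\,E[\hat\Phi\mid\sigma,y].$$
So the rank is at most $2^s$.

For the upper bound, store a uniform $d$-set $S$, a uniform phase, and the counts of the keys of $S$, cleared every $W$ packets. If the counts cover exactly the window, return $W\binom nd\phi_S(f_S)$. Otherwise return $0$. This is unbiased and uses at most $\binom nd\,W\binom{W+d}d\le\binom nd^3$ states. □

This upper bound shows that the lower bound is tight. Its variance can be very large.

## 4.6 Analysis of Robustness

We finally allow nonzero bias. The lower bounds here apply to oracle sketches and replace tameness by a second-moment bound.

**Lemma 6.** *Let $\xi\in\{\pm1\}^{r\times\ell}$ and $j\in[\ell]^r$ be independent and uniform. For $u\in\{\pm1\}^r$ put $y_a=u_a\xi_{a,j_a}$. Suppose a window consists of a fixed-length prefix determined by $\xi$ and a suffix determined by $(j,y)$. Let an $s$-bit sketch satisfy $E\hat\Phi^2\le V^2$ on every input, and put $\psi(u)=E[\hat\Phi\mid u]$. Then its Fourier coefficients satisfy*
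$$\sum_{S\subseteq[r]}t^{|S|}|\hat\psi(S)|\le V\,2^{st^2/\ell}\qquad(0\le t\le\sqrt\ell).$$

*Proof.* Take $u$ uniform, so that $\xi,j,y$ are independent. For each value of the sketch's randomness, let $\sigma$ be the state after the prefix. Let $p_\sigma$ be the density of $\xi$ given $\sigma$, relative to the uniform measure, and let $O_{\sigma,j}(y)$ be the output. With $S_j=\{(a,j_a):a\in S\}$,
$$\hat\psi(S)=E\big[\hat O_{\sigma,j}(S)\,\hat p_\sigma(S_j)\big].$$
Put $\theta=t^2/\ell$. A given set $I$ of positions has the form $S_j$ with probability at most $\ell^{-|I|}$. By Cauchy–Schwarz and Parseval, the square of the sum in the lemma is at most $V^2E\sum_I\theta^{|I|}\hat p_\sigma(I)^2$.

The hypercontractive inequality [21] gives
$$\sum_I\theta^{|I|}\hat p_\sigma(I)^2\le\|p_\sigma\|_{1+\theta}^2=\Pr(\sigma)^{-2\theta/(1+\theta)}.$$
Since $E[1/\Pr(\sigma)]\le2^s$, Jensen's inequality bounds the expectation by $2^{2s\theta}$. □

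**Theorem 5.** *Let $G$ be Hölder continuous on $P$, and let $\alpha>0$ be a noninteger.*

1. *If $G$ extends to a $C^\alpha$ function on $\mathbb R^K$, then for all $M$ it has a seeded sketch with $O(M\log nW)$ bits, bounded estimates and bias $O(M^{-\alpha/2})$.*
2. *Suppose that for all $M$ and $W$, with $n=2W$, it has oracle sketches with $O(M\log W)$ bits, second moment $W^{O(1)}$ and bias $O(M^{-\alpha/2})$. Then $G$ is locally $C^{\alpha'}$ in the interior of $P$ for every $\alpha'<\alpha$.*

*Proof.* For part 1, keep only the phase, anchor and count $r$ of each cell. By the telescoping in Theorem 1, the vector $Wu\in\{0,1\}^K$ has mean $m$. Let $\bar X_M$ be the mean of $M$ independent copies, and put $J=\lfloor\alpha\rfloor$.

The central moments of $\bar X_M$ of orders $1,\dots,J$ are polynomials in $1/M$ of degree at most $J$, with no constant term. Taylor's formula gives
$$E\,G(\bar X_M)=G(m)+\sum_{i=1}^Ja_i(m)M^{-i}+O(M^{-\alpha/2}).$$
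Choose $w_1,\dots,w_{J+1}$ with $\sum_lw_l=1$ and $\sum_lw_ll^{-i}=0$ for $1\le i\le J$. Return $\sum_lw_lG(\bar X_{lM})$.

For part 2, fix a coordinate $k\le K$ and a compact subset of the interior of $P$, and let $m$ lie in it. Use Lemma 6 with $\ell=1$ and $r=\lfloor\epsilon W\rfloor$ for a small constant $\epsilon$. Each position $a$ owns two keys with $k-1$ fixed packets each. The prefix adds a packet to the key selected by $\xi_a$. The suffix adds one to the key selected by $y_a$.

The final sizes are $(k+1,k-1)$ if $u_a=1$, and $(k,k)$ otherwise. These two outcomes differ only in $m_k$, by $1/W$. Fill the rest of the window with fixed flows of sizes $1,\dots,K$ and one large flow. For small $\epsilon$, they can be chosen so that the profile is
$$m+\frac{\sum_au_a}{2W}\,\mathbf e_k+O(1/W).$$

Let the $u_a$ be independent with mean $x$. The expected output is $\Psi(x)=\sum_S\hat\psi(S)x^{|S|}$. If $\alpha_0\le1$ is a Hölder exponent of $G$, then for real $|x|\le1$,
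$$|\Psi(x)-G(m+\epsilon x\mathbf e_k/2)|=O(M^{-\alpha/2}+W^{-\alpha_0/2}).$$
By Lemma 6, $|\Psi|\le2V$ on the complex disc of radius $s^{-1/2}$. For $y\sqrt s$ small, Cauchy's estimate bounds the $R$th difference of step $y$:
$$|\Delta^R_{y\mathbf e_k}G(m)|=O_R\big(M^{-\alpha/2}+W^{-\alpha_0/2}+V(y\sqrt s)^R\big).$$
Fix a noninteger $0<\alpha'<\alpha$. Take $M=\lceil y^{-2\alpha'/\alpha}\rceil$ and $W=\lceil y^{-2\alpha/\alpha_0}\rceil$. Then $V\le y^{-O(1)}$ and $y\sqrt s\le y^{1-\alpha'/\alpha-o(1)}$. For a large constant $R$, the bound is $O(y^{\alpha'})$.

A continuous function whose $R$th differences along every coordinate are locally uniformly $O(y^{\alpha'})$, with $R>\alpha'$, is locally $C^{\alpha'}$ [22]. □

**Theorem 6.** *For every $a>0$ there is $c>0$ with the following property. Let $n\ge2W$ and $\log_2W\le s\le cW/\log_2W$. Every $s$-bit oracle sketch for $\max_if_i$ with second moment at most $W^{2a}$ has bias at least $cW/(s\log_2W)$.*

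*Proof.* Put $k=\lceil2\log_2(6W^a)\rceil$ and $\ell=\max(4,\lceil8s/k\rceil)$. By [23], there is $r=O(k^2)$ such that no polynomial of degree $k$ approximates the OR of $r$ bits within $1/3$. Then $r(\ell+1)=O(s\log W)$. For small $c$, we have $B=\lfloor W/(r(\ell+1))\rfloor\ge1$.

In Lemma 6, give every position two keys. The prefix sends $B$ packets of each key selected by $\xi$. For each row $i$, the suffix sends $B$ packets of the key at position $(i,j_i)$ selected by $y_i$. Pad with single-packet flows. The largest flow has size $2B$ if some $u_i=1$, and size $B$ otherwise.

Lemma 6 with $t=2$ gives
$$\sum_{|S|>k}|\hat\psi(S)|\le W^a2^{4s/\ell-k}\le1/6.$$
Let $\psi_{\le k}$ be the part of $\psi$ of degree at most $k$. If the bias were at most $B/6$, then $\psi_{\le k}/B-1$ would approximate OR within $1/3$. So the bias exceeds $B/6$. □

Deterministic sliding-window algorithms estimate all flow sizes within $\epsilon W$ using $O(1/\epsilon)$ words [24]. For $n=W^{O(1)}$ and in the range of Theorem 6, the bias of any sketch with polynomial variance is thus at most a factor $O(\log^2W)$ below their worst-case error.

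# 5 Examples

Table 2 applies the Main Theorem with $F_0/W=1-m_1$ and $N_1/W=1-2m_1+m_2$, where $N_1$ counts single-packet flows. The linear bounds hold for infinitely many $W$ and $n\ge CW$.

**TABLE 2: Memory of Tame Unbiased Oracle Sketches**

| Statistic | Reason | Bits |
|---|---|---|
| $e^{F_0/W}$; $W/(aW-F_0)$ with $a>2$ | holomorphic near $\overline\Omega$ | $O(\log nW)$, bounded variance |
| mean flow size $W/F_0$; fraction $N_1/F_0$ | polynomial growth at the boundary | $O(\log nW)$, polynomial variance |
| $W/(aW-F_0)$ with $1<a<2$ | pole at $m_1=1-a\in\Omega$ | linear in $W$ |
| binary entropy of $N_1/F_0$ | not analytic at $N_1=0$ | linear in $W$ |
| table overflow $(F_0/W-1/2)_+$ | not analytic at $m_1=1/2$ | linear in $W$ |

**Table Overflow:** This statistic is Lipschitz but not differentiable. By Theorem 5, the supremum of the exponents $\gamma$ for which $O(M)$ words give bias $O(M^{-\gamma})$ at polynomial variance is $1/2$.

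**Cost of the Seed:** Apply (10) to $\lfloor W/2\rfloor$ flows of size two. For the largest flow, the sum is $\pm1$. For the mean flow size, it is a forward difference of $j\mapsto W/(W-j)$, which is positive. Both statistics therefore have order $\lfloor W/2\rfloor$, and unbiased seeded sketches on $n\ge2W$ keys need $\Theta(W\log(n/W))$ bits. For the mean flow size and polynomial $n$, this is exponentially more than with an oracle.

# 6 Conclusion

For profile statistics and tame oracle sketches, unbiased estimation in sublinear memory on linear-size universes is equivalent to holomorphic extension to the interior of the Carathéodory body. Sliding the window does not change this criterion. With stored seeds, the memory of every symmetric statistic is governed by its order. For nonsmooth profile statistics and the largest flow, a quantifiable bias remains even at polynomial variance.

Two questions are left open. One is whether a variance bound can replace tameness in Theorem 3. The other is how the oracle criterion extends to statistics that depend on the individual sizes of large flows.
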